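# Optimal designs for bivariate cokriging without collocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article studies cokriging designs in which the sites of the primary and secondary variables are chosen separately. The model is the bivariate Ornstein–Uhlenbeck process with proportional covariance and correlation $\rho$, and the criterion is the maximum prediction variance of the primary variable. Collocated secondary data are known to be useless in this model. We prove a sharp inequality, valid for every design, which gives the largest number of primary measurements that one secondary measurement can replace. This exchange rate is explicit and tends to $1-\sqrt{1-\rho^2}$ under dense sampling. Cokriging can be cheaper than kriging, per unit length, exactly when the cost ratio of the two variables is below this rate. At equal sampling densities, the equispaced design that alternates the two variables is the unique G-optimal periodic design. This holds for simple and ordinary cokriging and for every prior on the covariance parameters.

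## 1. Introduction

Cokriging predicts a primary variable with the help of a correlated secondary variable, which is often cheaper to measure. An agency monitoring a river, for instance, may supplement an expensive laboratory assay with readings from a field probe. It must decide whether the probe is worth its cost and where each variable should be measured.

Dasgupta, Mukhopadhyay and Keith (2022) found exact optimal designs when the primary variable is an Ornstein–Uhlenbeck process and the two variables are collocated, that is, measured at the same sites. In their models cokriging then reduces to kriging (see also Wackernagel, 2003), and the equispaced design is optimal. The secondary data contribute nothing to that design. They become useful only without collocation, and then the order of the two variables and all the distances must be optimized together.

This article treats that problem for the maximum prediction variance. Fix a target accuracy, and let $\Lambda$ be the spacing at which kriging attains it. We find an explicit length $\omega<\Lambda$ with the following property. If $n$ primary measurements, two of them at the end points, and $m$ secondary measurements attain the target on an interval of length $L$, then

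$$L\le (n-1)\Lambda+m\omega .$$

The contributions are:

1. this inequality, which is sharp to within two secondary measurements whenever $m\le n+1$;
2. the unique G-optimal periodic design at equal sampling densities, with known or unknown parameters;
3. the exact cost ratio below which cokriging beats kriging;
4. the limit of that ratio for non-proportional models of generalized Markov type.

McBratney and Webster (1983) studied the cost question by computing maximum cokriging variances on regular grids. Li and Zimmerman (2015) examined the degree of collocation of optimal designs through analytical results and examples. Zhang and Cai (2015) asked how much cokriging can improve on kriging. For the present model they obtained the limiting variance ratio $1-\rho^2/2$ for one nested design and one prediction point. Chen, Fan and Wang (2026) bound the gain from a given non-collocated design, and Dette and Solinus (2026) derive exact designs for single Markov processes and separable space–time grids. Related scheduling problems arise in the causal tracking of two correlated Wiener processes (Li and Uysal, 2025). There, alternation is known to be best when the sampling times are imposed (arXiv:2612.44280). As far as we know, no earlier result optimizes the sites of both variables for cokriging with arbitrary sample sizes.

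Section 2 describes the model, and Section 3 reduces its prediction variance to a scalar recursion. Section 4 contains the optimal designs. An illustration is given in Section 5 and concluding remarks in Section 6. The longer calculations are in the appendices.

## 2. The cokriging model and its designs

Let $Z_1$ be the primary and $Z_2$ the secondary variable, with

$$\operatorname{Cov}\{Z_i(t),Z_j(t')\}=\sigma_{ij}e^{-\theta|t-t'|},\qquad \rho=\frac{\sigma_{12}}{\sqrt{\sigma_{11}\sigma_{22}}},\qquad 0<|\rho|<1. \tag{1}$$

Write $\kappa=\sqrt{1-\rho^2}$. The means are known until Section 4.3. We consider two kinds of design.

- An *interval design* has $n\ge2$ primary and $m\ge0$ secondary sites in $[0,L]$, with primary sites at $0$ and $L$.
- A *periodic design* on $\mathbb R$ has any period $L$, with $n\ge1$ primary and $m\ge0$ secondary sites per period.

The two variables may share some, all or none of their sites. The *staggered design with gap $h$* measures $Z_1$ at the even multiples of $h$ and $Z_2$ at the odd multiples.

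Let $v(t)$ be the mean squared error of the best linear predictor of $Z_1(t)$. Let $SMSPE$ be its supremum over $[0,L]$ or $\mathbb R$, as appropriate. A design is G-optimal in a class if it minimizes $SMSPE$ in that class.

By rescaling, we take $\theta=1$ and $\sigma_{11}=\sigma_{22}=1/2$. Then $Z_i=e_i\cdot Y$, where $e_1,e_2\in\mathbb R^2$ are unit vectors with $e_1\cdot e_2=\rho$, and $Y$ has two uncorrelated components with covariance $e^{-|t|}/2$. The squared reproducing kernel norm of $Y$ is the energy $E(f)=\int_{\mathbb R}(|f'|^2+|f|^2)$. The projection theorem therefore gives

$$\frac1{v(t)}=\min\{E(f):\ e_1\cdot f(t)=1,\ \ e_i\cdot f(s)=0\text{ whenever }Z_i(s)\text{ is measured}\}. \tag{2}$$

## 3. Reduction of cokriging to a scalar recursion

List the measurements from left to right. A collocated pair is separated by a gap of length zero, and an interval design begins and ends with a primary measurement.

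At a measurement of $Z_i$, a function satisfying the constraints in (2) is a multiple of the unit normal $e_i^\perp$. Suppose it equals $e_i^\perp$ there. Its least energy to the left, subject to the earlier constraints, lies in $[1,\infty]$. We write this energy as $\coth a$ and call $a\in[0,\infty]$ the *left age* of the measurement. The *right age* is defined symmetrically. Put

$$\Gamma_T(s)=\frac{\sinh s\,\sinh(T-s)}{\sinh T}=\frac{\cosh T-\cosh(2s-T)}{2\sinh T}.$$

This function is concave in $s$, has maximum $\frac12\tanh(T/2)$, and satisfies $1/\Gamma_T(s)=\coth s+\coth(T-s)$.

**Lemma 3.1.** *Across a gap of length $d$, an age $a$ becomes $a+d$ if the same variable is measured at both ends. Otherwise it becomes $F(a,d)\ge d$, where*

$$\coth F(a,d)=\kappa^2\coth d+\rho^2\coth(a+d). \tag{3}$$

*At a secondary site with ages $a$ and $b$,*

$$v=\kappa^2/(\coth a+\coth b). \tag{4}$$

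*On a gap $0\le s\le d$ with $d>0$, let $a$ and $b$ be the ages looking outwards from $s=0$ and $s=d$. Between two primary sites, $v=\Gamma_d(s)$. If $s=0$ is primary and $s=d$ is secondary, then*

$$v=\Gamma_{d+x}(s),\qquad\text{where}\quad \kappa^2\coth x=\coth b+\rho^2\coth(a+d). \tag{5}$$

*Between two secondary sites,*

$$v=\rho^2\,\Gamma_d(s)+\kappa^2\,\Gamma_{a+d+b}(a+s). \tag{6}$$

*Proof.* The least energy on a gap with end values $f_0,f_1$ is $(|f_0|^2+|f_1|^2)\coth d-2f_0\cdot f_1\operatorname{csch}d$. Let $r=1$ if both ends measure the same variable, and $r=\rho$ otherwise. The coth of the new age is

$$\min_y\{y^2\coth a+(y^2+1)\coth d-2ry\operatorname{csch}d\}=(1-r^2)\coth d+r^2\coth(a+d).$$

At a collocated pair $f$ must vanish, in agreement with $F(a,0)=0$. Formula (4) follows from $e_1\cdot e_2^\perp=\pm\kappa$.

For a scalar function, a penalty $z^2\coth x$ on its value $z$ at one end of a gap is equivalent to a zero at distance $x$ beyond that end. Between primary sites, $e_1\cdot f$ vanishes at both ends, which gives $\Gamma_d$. In the setting of (5) it vanishes at $0$. If it equals $z$ at $d$, the least remaining energy is

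$$z^2\{(\coth F(a,d)+\coth b)/\kappa^2-\coth d\}=z^2\coth x,$$

which gives (5). Between secondary sites the components $e_2\cdot f$ and $e_2^\perp\cdot f$ decouple. The first vanishes at both ends, and the second has penalties $\coth a$ and $\coth b$. Since $e_1=\rho e_2\pm\kappa e_2^\perp$, we obtain (6). ∎

In particular, $v$ is nondecreasing in the ages. The next lemma is proved in Appendix A.

**Lemma 3.2.**

1. *The functions $F$ and $x$ are concave and nondecreasing in their arguments.*
2. *The maximum $M(a,b,d)$ of (6) over all real $s$ is concave, and is nondecreasing in $a$ and $b$.*
3. *The function $v$ has no local maximum at a secondary site between two gaps of positive length.*

## 4. Optimal designs

### 4.1 Optimal design results

For $d>0$ put

$$A_d=\sqrt{1+\kappa^2\operatorname{csch}^2d},\qquad \alpha_d(a)=\frac{\coth a-A_d}{\coth a+A_d},\qquad \tau_d=\alpha_d(d)\in(0,1).$$

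Equation (3) can be written $\coth F=(\coth a\coth d+A_d^2)/(\coth a+\coth d)$. Hence

$$\alpha_d\{F(a,d)\}=\tau_d\,\alpha_d(a). \tag{7}$$

Fix $h>0$, and write $c=\coth h$, $A=A_h=\coth a_*$ and $k=A/c$. Then $k^2=1-\rho^2\operatorname{sech}^2h$, so $\kappa<k<1$, and $\tau:=\tau_h=(1-k)/(1+k)$. Define $x_*\in(0,h)$, $\Lambda$ and $\omega$ by

$$u=\coth x_*=\frac{2A}{\kappa^2}-c,\qquad \Lambda=h+x_*,\qquad \omega=h-x_*. \tag{8}$$

By (7), $a_*$ is the fixed point of $F(\cdot,h)$, and so

$$\kappa^2u=A+\rho^2\coth(a_*+h). \tag{9}$$

Thus $x_*$ increases with $h$, and $h\mapsto\Lambda$ is an increasing bijection of $(0,\infty)$. All ages in the staggered design with gap $h$ equal $a_*$, again by (7). By (5) and (9), its $SMSPE$ is

$$V=\tfrac12\tanh(\Lambda/2).$$

This is also the $SMSPE$ of kriging at spacing $\Lambda$.

Define $\psi=\max(\alpha_h,0)$. This function is convex and nonincreasing, with $\psi(0)=1$, $\psi(h)=\tau$ and $\psi(a)=0$ exactly when $a\ge a_*$. Appendix B shows that

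$$\psi\{F(a,d)\}\le\tau\psi(a)+\frac{(h-d)_+}{h+d}, \tag{10}$$

with equality when $d=h$.

A *block* consists of two consecutive primary measurements and the $j\ge0$ secondary measurements between them. Its gaps form a vector $\mathbf d=(d_0,\dots,d_j)\in[0,\infty)^{j+1}$. Its *inputs* are the left age $a$ at its left end and the right age $b$ at its right end. Lemma 3.1 then determines its *outputs*, the left age $a'$ at the right end and the right age $b'$ at the left end. The block is *feasible* if $v\le V$ on each gap of positive length.

A block can be lengthened by using information from its neighbours. The next lemma accounts for this through $\psi$, which acts as a storage function in the sense of Willems (1972).

**Lemma 4.1.** *For all inputs $a,b\in[0,\infty]$, every feasible block satisfies*

$$\Phi(\mathbf d):=\sum_{i=0}^jd_i-\Lambda-j\omega+\frac\omega2\{\psi(a')-\psi(a)+\psi(b')-\psi(b)\}\le0. \tag{11}$$

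*Equality requires $a,b\ge a_*$ and either $\mathbf d=(\Lambda)$ or $\mathbf d=(h,h)$.*

*Proof.* We use induction on $j$. If $j=0$, then $d_0\le\Lambda$, $a'=a+d_0$ and $b'=b+d_0$, and both claims follow.

Let $j\ge1$ and fix the inputs. The set $K$ of feasible $\mathbf d$ is closed. It is also bounded, because $v\ge\Gamma_{d_i}$ on gap $i$ forces $d_i\le\Lambda$. By Lemma 3.2(1), all ages are concave in $\mathbf d$, so $\Phi$ is convex. Every point of $K$ is a convex combination of extreme points of the convex hull of $K$, and these lie in $K$. It therefore suffices to prove both claims at such an extreme point.

*Case 1: an end gap vanishes, say $d_0=0$.* Both variables are known at the left end. Delete the first secondary measurement and replace $a$ by $0$. This leaves $v$ and $a'$ unchanged. Since $0\le\psi\le1$, the term in braces in (11) falls by at most $2$, while $j$ falls by one. Hence $\Phi\le\Phi_{\rm new}$. By induction $\Phi_{\rm new}<0$, since its input $0$ is less than $a_*$.

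*Case 2: $d_i\le\omega$ for some $0<i<j$.* Remove this gap and merge its end points. No age increases, so the new block is feasible and $\Phi\le\Phi_{\rm new}\le0$. Equality would force $\mathbf d=(h,\omega,h)$ and $a,b\ge a_*$. Then $x>x_*$ on the first gap, so $v(\Lambda/2)>V$, which is impossible.

*Case 3: the end gaps are positive and all others exceed $\omega$.* Call a gap *active* if $v$ attains $V$ on it. We claim that every gap is active.

By Lemma 3.2(3), an active gap attains $V$ in its interior. So an active end gap has $d+x=\Lambda$ and $d>\Lambda/2$, and any other active gap has $M=V$. By Lemma 3.2, the functions $d+x$ and $M$ are concave in $\mathbf d$.

Suppose at most $j$ gaps are active. Choose a supergradient of each corresponding function, and a nonzero vector $\mathbf w\in\mathbb R^{j+1}$ orthogonal to all of them. None of these functions increases when $\mathbf d$ moves to $\mathbf d\pm\delta\mathbf w$, so the active gaps remain feasible. The other gaps remain feasible for small $\delta$ by continuity. This contradicts extremality and proves the claim.

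If $j=1$, the variance at the secondary site is $\Gamma_\Lambda(d_0)=\Gamma_\Lambda(d_1)$, so $d_0=d_1=d$. If $d<h$, then (10) gives

$$\Phi\le-2(h-d)+\omega(1+\tau)\frac{h-d}{h+d}<0.$$

If $d\ge h$, Appendix B shows that

$$2(d-h)\le\frac\omega2(1-\tau^2)\{\psi(a)+\psi(b)\}, \tag{12}$$

strictly unless $\psi(a)=\psi(b)=0$. Since $\psi(a')\le\tau^2\psi(a)$ and $\psi(b')\le\tau^2\psi(b)$, both claims follow.

If $j\ge2$, Appendix C shows that $\Phi<0$. ∎

### 4.2 Optimal designs for simple cokriging with known parameters

**Theorem 4.1.** *Consider model (1), with $\Lambda$ and $\omega$ given by (8).*

1. *Every interval design with $SMSPE\le V$ satisfies $L\le(n-1)\Lambda+m\omega$.*
2. *If $3\le m\le n+1$, some interval design with $SMSPE\le V$ has $L=(n-1)\Lambda+(m-2)\omega$.*
3. *Every periodic design with $SMSPE\le V$ satisfies $L\le n\Lambda+m\omega$. Up to translation, equality holds exactly for two designs: the kriging design with spacing $\Lambda$ and $m=0$, and the staggered design with gap $h$.*

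*Proof.* Sum (11) over the blocks. The outputs of each block are inputs of its neighbours, so the terms in $\psi$ telescope. In an interval design the two outermost inputs are $\infty$, and $\psi(\infty)=0$. Over one period of a periodic design the terms cancel completely. This proves both inequalities.

For part 2, begin with $m-2$ blocks $(h,h)$, and measure $Z_2$ also at both ends of this stretch. All ages in the stretch are at most $a_*$, so $v\le V$ there. Complete the design with $n+1-m$ blocks $(\Lambda)$. Its length is as stated, because $2h=\Lambda+\omega$.

Both designs named in part 3 give equality. Conversely, equality forces every block to be $(\Lambda)$ or $(h,h)$, with inputs at least $a_*$. By (5), a block $(h,h)$ with such inputs is feasible only if both equal $a_*$. It cannot adjoin a block $(\Lambda)$, whose outputs are at least $a_*+\Lambda$. So all blocks are of the same kind. ∎

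**Theorem 4.2.** *Among all periodic designs with $n/L\le1/(2h)$ and $m/L\le1/(2h)$, the staggered design with gap $h$ is the unique G-optimal design, up to translation.*

*Proof.* If such a design has $SMSPE\le V$, then

$$L\le n\Lambda+m\omega\le L(\Lambda+\omega)/(2h)=L.$$

So equality holds and $m>0$, and Theorem 4.1(3) applies. ∎

**Remark 4.1.** Suppose both variables are measured and both are to be predicted, and only $(n+m)/L\le1/h$ is required. Apply Theorem 4.1(3) to each variable and add the two inequalities. This shows that the staggered design also uniquely minimizes the larger of the two standardized maximum variances.

We call $e=\omega/\Lambda$ the *exchange rate*. Let $p_1$ and $p_2$ be the costs of one primary and one secondary measurement.

**Theorem 4.3.** *Some periodic design attains $SMSPE\le V$ at a lower cost per unit length than the best kriging design if and only if $p_2/p_1<e$. In that case the staggered design does so. Moreover,*

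$$1-\sqrt{1-\rho^2}\le e<1,\qquad\lim_{V\to0}e=1-\sqrt{1-\rho^2}.$$

*Proof.* The best kriging design costs $C_0=p_1/\Lambda$ per unit length, and the staggered design costs $(p_1+p_2)/(\Lambda+\omega)$. Let $C$ be the infimum of the cost over periodic designs with $SMSPE\le V$. Theorem 4.1(3) gives

$$\min\Big\{1,\frac{p_2}{p_1e}\Big\}\le\frac C{C_0}\le\min\Big\{1,\frac{1+p_2/p_1}{1+e}\Big\}, \tag{13}$$

which proves the first two statements. Next,

$$\frac{x_*}h\le\frac{\tanh x_*}{\tanh h}=\frac{\kappa^2}{2k-\kappa^2}\le\frac\kappa{2-\kappa},$$

and both inequalities become equalities as $h\to0$. Substitute this in $e=(1-x_*/h)/(1+x_*/h)$. ∎

### 4.3 Optimal designs with unknown parameters and for ordinary cokriging

**Theorem 4.4.** *Theorem 4.1(1) and (3) and Theorems 4.2 and 4.3 also hold for ordinary cokriging. Take any prior on the parameters of (1) with $E[\sigma_{11}]<\infty$. For both simple and ordinary cokriging, the staggered design uniquely minimizes $E[SMSPE]$ in the class of Theorem 4.2.*

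*Proof.* Unknown means cannot decrease $v$, so Theorem 4.1(1) carries over. In a periodic design, averages of the data on each measured variable converge in mean square to its mean. The ordinary and simple cokriging variances therefore coincide. Finally, the class in Theorem 4.2 and its unique optimal design do not depend on the parameters, so we may integrate over the prior. ∎

### 4.4 Generalized Markov-type covariances

Return to general $\theta$ and $\sigma_{11}$. Let $Z_2=\beta Z_1+R$, where $\beta\ne0$ and $R$ is uncorrelated with $Z_1$ and has covariance $\sigma_Re^{-\theta_R|t|}$. This is the generalized Markov-type model of Dasgupta et al. (2022) with an exponential residual, and it includes their model NS1. Put

$$\rho_*^2=\frac{\beta^2\sigma_{11}\theta}{\beta^2\sigma_{11}\theta+\sigma_R\theta_R}.$$

**Theorem 4.5.** *In this model, let the target $SMSPE$ $V$ tend to $0$. If $p_2/p_1\ge1-\sqrt{1-\rho_*^2}$, then $C/C_0\to1$. Otherwise $\limsup C/C_0<1$.*

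*Proof.* Formula (2) holds with the energy

$$\frac1{2\sigma_{11}\theta}\int(z'^2+\theta^2z^2)+\frac1{2\sigma_R\theta_R}\int(r'^2+\theta_R^2r^2),$$

where $z$ and $r$ correspond to $Z_1$ and $R$. Replacing $\theta_R^2$ by $\theta^2$ in the last integrand gives model (1) with $\rho^2=\rho_*^2$.

To any periodic design, add collocated pairs at a spacing $\ell\in[\sqrt V,2\sqrt V]$ commensurable with its period. Then $r$ vanishes at these sites, so $\int r^2\le(\ell/\pi)^2\int r'^2$. For the enlarged design, the prediction variances in the two models thus agree within a factor $1+O(V)$, uniformly. The added cost is $O(V^{-1/2})$, while $C_0$ is asymptotic to a constant times $1/V$. Hence $C/C_0$ has the same upper and lower limits in both models. Now apply (13). ∎

## 5. Case study

For pH in the Neyyar river, Dasgupta et al. (2022) estimate $\theta=17.12$ and recommend stations at spacing $1/16$. We keep this density for each variable, so that $\theta h=0.535$, and compare periodic designs under model (1). Their fitted bivariate covariance is not proportional, so the table is only an illustration.

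| $\lvert\rho\rvert$ | $SMSPE/\sigma_{11}$, best collocated | $SMSPE/\sigma_{11}$, staggered | $e$ | $1-\sqrt{1-\rho^2}$ |
|---|---|---|---|---|
| 0.20 | 0.489 | 0.477 | 0.030 | 0.020 |
| 0.50 | 0.489 | 0.422 | 0.189 | 0.134 |
| 0.80 | 0.489 | 0.337 | 0.527 | 0.400 |
| 0.95 | 0.489 | 0.283 | 0.839 | 0.688 |

At $|\rho|=0.8$, moving the secondary sites to the midpoints lowers the maximum variance by 31% with no extra measurements. At that accuracy, the secondary variable is worth measuring exactly when its cost is below about 0.527 times that of the primary variable.

## 6. Concluding remarks

A secondary measurement can replace at most $e=\omega/\Lambda$ primary measurements, and the staggered design achieves this rate. This determines when cokriging is cheaper than kriging and gives the optimal design at equal sampling densities.

Some questions remain open. On a bounded interval, the upper and lower bounds differ by two secondary measurements. For periodic designs with $m>n$ the bound holds but is not attained, so the best design for a very cheap secondary variable is not determined here. The integrated prediction variance is also not covered.

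## Appendix A

We prove Lemma 3.2.

*Part 1.* Monotonicity is clear. Both functions have the form $\coth w=\sum_{i=1}^2\beta_i\coth y_i$, with $\beta_i>0$, $\beta_1+\beta_2\ge1$ and $y_i$ linear in the arguments. Differentiate along a line with $y_i'=\eta_i$, and put $S=\sum\beta_i\eta_i^2\coth y_i\operatorname{csch}^2y_i$. Then

$$w'\operatorname{csch}^2w=\sum\beta_i\eta_i\operatorname{csch}^2y_i,\qquad \tfrac12w''\operatorname{csch}^2w=w'^2\coth w\operatorname{csch}^2w-S.$$

The Cauchy–Schwarz inequality gives $\sum\beta_i\tanh y_i\ge\tanh w$. A second application gives

$$(w'\operatorname{csch}^2w)^2\le S\sum\beta_i(\coth y_i-\tanh y_i)\le S\tanh w\operatorname{csch}^2w.$$

Hence $w''\le0$. Zero or infinite arguments follow by taking limits.

*Part 2.* Let $G(T,p)=\max_s\{\Gamma_T(s)-p(s-T/2)\}$ and $y=\operatorname{csch}^2T$. Direct calculation gives

$$2G=\coth T-\sqrt{y+p^2}+p\operatorname{arsinh}(p\sinh T),\qquad 2\,\partial_TG=\sqrt{(1+y)(y+p^2)}-y.$$

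The last expression is nondecreasing in $y$ and at least $|p|$. So $G$ is concave in $T$. Both terms of (6) are concave in $s$, and their slopes cancel at the maximum. Therefore

$$M=\min_p\Big\{\rho^2G\big(d,-\kappa^2p/\rho^2\big)+\kappa^2G(a+d+b,p)+\tfrac12\kappa^2p(a-b)\Big\}.$$

For each $p$, the function in braces is concave and is nondecreasing in $a$ and $b$. The same then holds for $M$.

*Part 3.* Let the site have left age $a$, right age $b$ and variance $g>0$. By (5) and (6), the right derivative of $v$ is $1-2g\coth b$ if the next site is secondary. It is $1-2g\coth d$ if the next site is primary and at distance $d$. By (3), in either case it exceeds $1-2g\kappa^{-2}\coth b$. Add the symmetric bound and use (4) to get $v'_+-v'_->0$. ∎

## Appendix B

*Proof of (10).* For $d\ge h$, use (7) and monotonicity. For $d<h$, note that $d\coth(a+d)$ increases with $d$ for every $a\ge0$. Hence $\coth F(a,d)\le(h/d)\coth F(a,h)$. Now use $\alpha_h(a)=\tanh\{\frac12\log(\coth a/A)\}$ and the subadditivity of $\tanh$ on $[0,\infty)$. ∎

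*Proof of (12).* Write $d=h+\varepsilon\le\Lambda$ with $\varepsilon\ge0$, and put $Q(d)=2A_d\Gamma_\Lambda(d)/\kappa^2$. Let $\alpha,\bar\alpha$ be the values of $\alpha_d$ at the two ages of the secondary site. By (4),

$$Q(d)=\frac{(1-\alpha)(1-\bar\alpha)}{1-\alpha\bar\alpha}\ge1-\alpha_+-\bar\alpha_+.$$

The function $-(\log A_d)'=(1-A_d^{-2})\coth d$ is decreasing. Let $\gamma$ be its value at $h$. Since $\tau_d\le\tau$ and $\tanh$ is 1-Lipschitz, (7) gives $\alpha_+\le\tau\{\psi(a)+\gamma\varepsilon/2\}$. The same bound with $b$ holds for $\bar\alpha_+$.

Next, $Q$ is concave on $[\Lambda/2,\Lambda]$. Indeed, it is a positive multiple of $\varphi(d)\sinh(\Lambda-d)$, where $\varphi^2=\sinh^2d+\kappa^2$, and

$$\varphi(\varphi''+\varphi)=2\sinh^2d+\kappa^2+\frac{\kappa^2\cosh^2d}{\varphi^2}\le2\cosh^2d\le2\varphi\varphi'\coth(\Lambda-d).$$

Since $Q(h)=1$ and $Q'(h)=-(u-c+\gamma)$, we conclude that

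$$\varepsilon B\le\tau\{\psi(a)+\psi(b)\},\qquad B=u-c+(1-\tau)\gamma .$$

It remains to show that $\omega B>4\tau/(1-\tau^2)=(1-k^2)/k$. Put $\zeta=\operatorname{sech}^2h$ and $q=u/c-1$. Then

$$q=\frac{2(k-\kappa^2)}{\kappa^2}\ge\frac{2(1-k)}k,\qquad \omega\ge\tanh\omega=\frac q{c(q+\zeta)}. \tag{14}$$

Also $B=c(q+b_0\zeta)$, where $b_0=2\kappa^2/\{k(1+k)\}$. It therefore suffices to show that

$$q\{kq-(1-k^2)\}+\zeta\{kqb_0-(1-k^2)\}>0.$$

The first term in braces is at least $(1-k)^2$. Since $kqb_0=4(k-\kappa^2)/(1+k)\ge4k(1-k)/(1+k)$, the second is at least $-(1-k)^3$. The claim follows from $q>1-k$ and $\zeta<1$. ∎

## Appendix C

We complete Case 3 of Lemma 4.1 for $j\ge2$. Every gap is active, and $d_1,\dots,d_{j-1}>\omega$. Let $a_i,b_i$ be the left and right ages at the $i$th secondary site, and write $\psi_i=\psi(a_i)$, $\chi_i=\psi(b_i)$. Put

$$\lambda=\frac{u+c}{u^2-1},\qquad\nu=\lambda+\frac{\tau\omega}2,\qquad\vartheta=\frac{\psi(h+\omega)}\tau .$$

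Appendix D provides a number $\mu>0$ such that

$$\tau(\mu+\lambda)\le\frac\omega2,\qquad\mu\le\Lambda,\qquad2\lambda\tau+\vartheta\max(\mu,\nu)\le\mu. \tag{15}$$

*Step 1: all $a_i$ and $b_i$ exceed $h$.* By symmetry assume $a_1\le b_j$. All these ages are then at least $a_1\ge d_0$, so it suffices to show $d_0>h$.

On gap 1, (6) has the form $D-D'\cosh2(s-s_*)$ with $D-D'=V$. With $T=a_1+d_1+b_2$,

$$4(D^2-D'^2)=\rho^4+\kappa^4+2\rho^2\kappa^2\,\frac{\cosh d_1\cosh T-\cosh(a_1-b_2)}{\sinh d_1\sinh T}\ge1,$$

because $|a_1-b_2|\le T-d_1$. Hence $2D'\ge\operatorname{csch}\Lambda$, and so $v(s)\le\Gamma_\Lambda(\Lambda/2+|s-s_*|)$.

Suppose $d_0\le h$. The variance at the first secondary site is $\Gamma_\Lambda(d_0)\ge\Gamma_\Lambda(h)$. The variance at the second is no smaller, since $a_1\le b_2$. Both sites therefore lie within $h-\Lambda/2=\omega/2$ of $s_*$. This contradicts $d_1>\omega$.

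*Step 2: a comparison.* Let $P(y)=(\coth y-A)_+$. We claim that

$$\kappa^2(\coth x-u)\le P(y)+P(z)\quad\Longrightarrow\quad x_*-x\le\lambda\{\psi(y)+\psi(z)\}, \tag{16}$$

with strict inequality if $x<x_*$.

To see this, let $I(Y)=\int_0^Y\{(u+w)^2-1\}^{-1}dw$. This function is subadditive, so $x_*-x\le I(P(y)/\kappa^2)+I(P(z)/\kappa^2)$. For $w>0$,

$$(u+w)^2-1>(u^2-1)\{1+w/(u+c)\}^2.$$

Hence $I(Y)<\lambda Y/(Y+u+c)$ for $Y>0$. Since $u+c=2A/\kappa^2$, this proves (16).

*Step 3: the end gaps.* We show that

$$d_0-h\le\frac\omega2\{\psi(a)-\psi(b')\}-\mu\psi_1+\nu\chi_1. \tag{17}$$

By (10) and (15), the right side is at least

$$\lambda\{\tau\psi(a)+\chi_1\}-\Big(\mu+\frac\omega2\Big)\frac{(h-d_0)_+}{h+d_0}.$$

If $d_0<h$, this is at least $d_0-h$, because $h+d_0>h+\Lambda/2=\Lambda+\omega/2\ge\mu+\omega/2$. If $d_0\ge h$, then (3), (5) and (9) give $\kappa^2(\coth x-u)\le P(b_1)+P\{F(a,h)\}$. Since $d_0-h=x_*-x$, (16) proves (17). Symmetrically,

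$$d_j-h\le\frac\omega2\{\psi(b)-\psi(a')\}-\mu\chi_j+\nu\psi_j. \tag{18}$$

*Step 4: the other gaps.* Let $0<i<j$ and $t=\tanh(d_i/2)\le\tanh h$. Define $x$ by

$$\kappa^2\coth x=\tfrac12(\coth a_i+\coth b_{i+1})+\rho^2t.$$

The quantity $\coth(y+d_i/2)=(\coth y+t)/(1+t\coth y)$ is concave in $\coth y$. So (6) at the midpoint of the gap gives

$$2V\ge t+\frac{1-t^2}{\coth x+t}=\tanh\Big(\frac{d_i}2+x\Big).$$

Therefore $d_i+2x\le\Lambda$, that is, $0<d_i-\omega\le2(x_*-x)$.

For every $y\ge h$,

$$\tfrac12(\coth y+\rho^2\tanh h-\kappa^2u)\le P\{F(y,h)\}. \tag{19}$$

Indeed, equality holds at $y=h$, because $2\coth2h=c+\tanh h$. For $y\ge a_*$ the left side is negative by (9). For $h\le y\le a_*$, the left side is affine in $\coth y$ and the right side is concave in $\coth y$.

By Step 1, we may add (19) for $y=a_i$ and $y=b_{i+1}$. Then (16) gives

$$d_i-\omega<2\lambda\tau(\psi_i+\chi_{i+1}).$$

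On $[0,a_*)$, the function $\psi(y)=\sinh(a_*-y)/\sinh(a_*+y)$ is log-concave. Since the ages exceed $h$ and $d_i>\omega$, it follows that $\psi_{i+1}\le\vartheta\psi_i$ and $\chi_i\le\vartheta\chi_{i+1}$. By (15),

$$d_i-\omega<\mu(\psi_i+\chi_{i+1})-\max(\mu,\nu)(\psi_{i+1}+\chi_i).$$

Summing over $i$ gives

$$\sum_{i=1}^{j-1}(d_i-\omega)<\mu(\psi_1+\chi_j)-\nu(\psi_j+\chi_1).$$

Add (17) and (18), and use $2h=\Lambda+\omega$. The result is $\Phi<0$. ∎

## Appendix D

We construct $\mu$ satisfying (15). Put $p=1/q$. By (14), $p\le p_*:=k/\{2(1-k)\}$ and $\kappa^2=2kp/(1+2p)$. Using (14) and $\zeta<1$,

$$\frac\lambda\omega\le\frac{(2+q)(q+\zeta)}{q\{q(2+q)+\zeta\}}\le\ell(p):=\frac{p(1+2p)}{1+p}\le\ell_*:=\ell(p_*)=\frac k{(1-k)(2-k)}.$$

The addition formula for $\tanh$ gives $A\tanh(h+\omega)=kJ/(J-1)$, where $J=2/\zeta+p$. Since $\rho^2\zeta=1-k^2$, it follows that

$$\vartheta=\Big(1-\frac{2k}{N(p)}\Big)_+,\qquad N(p)=(1-k^2)J-(1-k)=1+k-\frac{4kp}{1+2p}+(1-k^2)p.$$

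*The case $k\le1/2$.* Take

$$\mu=\omega\Big(\frac1{2\tau}-\ell_*\Big)=\omega\,\frac{2+k}{2(2-k)}.$$

The first condition in (15) is immediate, and the second holds because $\mu\le\omega$. Also $\nu\le\omega(\ell_*+\tau/2)\le\mu$, where the last inequality is equivalent to $1+k\le2-k$. So the third condition reads $\lambda\tau\max(2k,N)/k\le\mu$.

The product

$$\ell(p)N(p)=\frac p{1+p}\{1+k+2(1-k)p+(1-k^2)p(1+2p)\}$$

increases with $p$, and $N(p_*)=(2+3k-3k^2)/2\ge2k$. Hence

$$\frac{\lambda\tau\max(2k,N)}{k\omega}\le\frac{\ell_*\tau N(p_*)}k=\frac{2+3k-3k^2}{2(1+k)(2-k)}\le\frac\mu\omega .$$

*The case $k>1/2$.* Here $4k/(1+2p)\ge4k(1-k)\ge1-k^2$. So $N\le1+k$ and $\vartheta\le\tau\le1/3$. Take

$$\mu=2\lambda\tau+\tau\nu=3\lambda\tau+\tau^2\omega/2.$$

The third condition holds because $\vartheta\nu\le\tau\nu$, while $2\lambda\tau\le2\mu/3$ and $\vartheta\mu\le\mu/3$. The first follows from $\tau^2\le\tau$ and the identity $\ell_*(1+3\tau)+\tau/2=1/(2\tau)$.

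For the second condition, note that $\lambda\tau\le\omega\ell_*\tau\le\omega/2$. Also

$$\lambda=\frac{\sinh\Lambda\,\sinh x_*}{\sinh h}\le\frac{x_*}h\sinh2h,\qquad\tau=\frac{\rho^2\zeta}{(1+k)^2}\le\frac49\operatorname{sech}^2h,$$

so $\lambda\tau\le x_*$. Therefore $\mu\le2x_*+\omega=\Lambda$. ∎
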